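# A single identity behind the hierarchical Bayes representation of the minimax concave penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strawderman, Wells and Schifano showed that minimax concave penalized estimators are joint posterior modes under a hierarchical prior. Their main theorem writes the penalty as a Moreau envelope. We prove it by exhibiting the difference between the joint and profiled criteria as a sum of two nonnegative terms. The proof uses no case distinctions, optimality conditions or duality. Summing the identity gives the multivariate equivalence for an arbitrary loss, and regrouping a square gives strict convexity. Short proofs of the two other theorems of that paper are included.

**AMS 2000 subject classifications:** Primary 62J07; secondary 62F15.

**Keywords and phrases:** Hierarchical prior, minimax concave penalty, Moreau envelope, posterior mode, thresholding.

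**Contents**

1. Introduction
2. Main results
3. Discussion

Appendices A–D: Proofs of Theorems 2.1, 2.3, 2.4 and 2.7

## 1. Introduction

A penalty added to a negative loglikelihood can be read as the negative logarithm of a prior. For instance, if $Z\sim N(\theta,1)$ is observed to equal $z$, the LASSO criterion $\frac12(\theta-z)^2+\gamma|\theta|$ of [13] comes from a double exponential prior with rate $\gamma$. Strawderman and Wells [11] treat the rate as unknown and maximize the posterior over both parameters, using the improper prior

$$
\pi(\theta,\gamma)=(a/2)^{1/2}e^{-q(|\theta|,\gamma)},\qquad q(t,\gamma)=\gamma t+\frac a2(\gamma-\lambda)^2,\qquad \gamma\ge0. \tag{1.1}
$$

Here and throughout, $a,\lambda>0$ are fixed. The resulting maximum *a posteriori* (MAP) estimator of $\theta$ is the one produced by Zhang's minimax concave penalty (MCP) [14],

$$
\rho(t)=\lambda\int_0^t\Big(1-\frac{x}{a\lambda}\Big)_+dx,\qquad t\ge0. \tag{1.2}
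$$

Strawderman, Wells and Schifano [12, Thm. 2.3] explain this by proving that $\rho(t)=\min_{\gamma\ge0}q(t,\gamma)$, and they extend the equivalence to grouped multivariate problems [12, Thm. 2.7]. Their scalar proof treats $t=0$, $0<t<a\lambda$ and $t\ge a\lambda$ separately, matching each minimum with a piecewise formula for $\rho$.

The representation has since been reached in other ways. Polson and Scott [8, Sec. 2.2] obtain a version of it from the Fenchel–Moreau theorem and a computation of the concave conjugate of $\rho$. In signal processing it is known as the "equivalent MCP" of Pokala, Hemadri and Seelamantula [7]; see the restatement in [15, Thm. 2]. The most elementary proof that we have seen is that of Zhang, Liu, Fan, Li and Ye [15, Thm. 3]. After rescaling $\gamma$, they locate the constrained minimizer by differentiation and substitute it into the criterion in each of two regimes.

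The present note replaces the minimization by an identity, (2.3) below, that is checked by expanding a square. The minimum value, the minimizer and its uniqueness can all be read from it, as can the multivariate equivalence. The proof of the main theorem is in Appendix B, and that of its multivariate form is in Appendix D. Appendices A and C, which are independent of these, prove the other two theorems of [12]. Theorems are numbered as in [12], and no proof relies on a cited result.

## 2. Main results

### 2.1. Joint MAP estimation and the minimax concave penalty

Posterior modes under (1.1) have a generalized Bayes interpretation because the posterior is proper. The following bound is proved in Appendix A; $\phi$ and $\Phi$ denote the standard normal density and distribution function.

**Theorem 2.1.** *For every $z\in\mathbb R$,*

$$
0<m(z):=\int_{\mathbb R}\int_0^\infty\phi(z-\theta)\,\pi(\theta,\gamma)\,d\gamma\,d\theta\le\sqrt\pi .
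$$

*Hence $\phi(z-\theta)\pi(\theta,\gamma)/m(z)$ is a probability density.*

The joint MAP estimator and the MCP estimator respectively minimize

$$
\tfrac12(\theta-z)^2+q(|\theta|,\gamma)\qquad\text{and}\qquad \tfrac12(\theta-z)^2+\rho(|\theta|). \tag{2.1}
$$

**Remark 2.2.** For $a>1$ the second problem has a well-known explicit solution. Given $t=|\theta|$, it is best to give $\theta$ the sign of $z$. The criterion then has derivative

$$
t-|z|+(\lambda-t/a)_+=\max\{\,t-|z|,\ (1-1/a)t-(|z|-\lambda)\,\}
$$

in $t$. A maximum of two increasing affine functions changes sign at the smaller of their zeros. Restricting to $t\ge0$ therefore gives the firm threshold rule of [5],

$$
\hat\theta=\operatorname{sign}(z)\min\Big\{|z|,\ \frac{a}{a-1}(|z|-\lambda)_+\Big\}. \tag{2.2}
$$

The main theorem links the two criteria in (2.1); see Appendix B for its proof.

**Theorem 2.3.** *Let $a,\lambda>0$ and $t\ge0$, and put $u(t)=(\lambda-t/a)_+$. For every $\gamma\ge0$,*

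$$
q(t,\gamma)=\rho(t)+\frac a2\{\gamma-u(t)\}^2+\gamma\,(t-a\lambda)_+ . \tag{2.3}
$$

*Consequently*

$$
\lambda\int_0^t\Big(1-\frac{x}{a\lambda}\Big)_+dx=\min_{\gamma\ge0}\Big\{\gamma t+\frac a2(\gamma-\lambda)^2\Big\}, \tag{2.4}
$$

*and $\gamma=u(t)$ is the unique minimizer.*

As a function of $\lambda$, the right side of (2.4) is by definition a Moreau envelope [9, Def. 1.22] of the function equal to $\gamma t$ for $\gamma\ge0$ and to $+\infty$ otherwise. Taking $t=|\theta|$ shows that, for $a>1$, the joint MAP estimator is $(\hat\theta,u(|\hat\theta|))$ with $\hat\theta$ as in (2.2).

### 2.2. Thresholding under the marginal prior

A second estimator in [12] comes from integrating $\gamma$ out of a proper version of (1.1). Write $a=2\alpha$ and $r_s=(s-a\lambda)/\sqrt a$, and let $M(r)=\{1-\Phi(r)\}/\phi(r)$ be Mills' ratio. The corresponding penalty is

$$
P(s)=-\log\{1-r_sM(r_s)\}+\log\{1-r_0M(r_0)\}. \tag{2.5}
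$$

All the properties in [12, Thm. 2.4] follow from three bounds, proved in Appendix C.

**Theorem 2.4.** *The function $P$ is well defined and smooth on $\mathbb R$, with $P(0)=0$ and*

$$
P'(s)>0,\qquad -\frac1{2\alpha}<P''(s)<0,\qquad P'(s)<\frac{2}{s-a\lambda}\ \ \text{if } s>a\lambda. \tag{2.6}
$$

*Thus $P$ is nonnegative, increasing and strictly concave on $[0,\infty)$. Its derivative is positive at $0$, decreasing, and $O(s^{-1})$ as $s\to\infty$. If $\alpha\ge1/2$, then $-s-P'(s)$ is strictly decreasing on $[0,\infty)$, hence strictly unimodal there, and $|s|+P'(|s|)$ is minimized only at $s=0$.*

**Remark 2.5.** The tools in Appendix C are classical ones for Mills' ratio; see [1]. In particular, the inequality $I_1^2<I_0I_2$ used there is a form of Birnbaum's bound [2]. The derivatives of a mixture penalty are related to conditional means and variances in [8, Sec. 2.4] and [4, Eq. (2.17)].

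### 2.3. Multivariate problems

Let $g$ be a real function on a nonempty set $\Omega\subset\mathbb R^p$. Split $\boldsymbol\theta\in\Omega$ into blocks $\boldsymbol\theta_1,\dots,\boldsymbol\theta_L$, and fix weights $w_i>0$ with maximum $w_{\max}$. For $\boldsymbol\gamma\in\mathbb R_+^L$, the MCP and joint MAP criteria are

$$
F(\boldsymbol\theta)=g(\boldsymbol\theta)+\sum_{i=1}^Lw_i\,\rho(\|\boldsymbol\theta_i\|),\qquad
K(\boldsymbol\theta,\boldsymbol\gamma)=g(\boldsymbol\theta)+\sum_{i=1}^Lw_i\,q(\|\boldsymbol\theta_i\|,\gamma_i).
$$

Let $\hat{\boldsymbol\gamma}(\boldsymbol\theta)$ have coordinates $u(\|\boldsymbol\theta_i\|)$. Applying Theorem 2.3 to each block and summing gives the following.

**Corollary 2.6.** *On $\Omega\times\mathbb R_+^L$ we have $K(\boldsymbol\theta,\boldsymbol\gamma)\ge F(\boldsymbol\theta)$, with equality if and only if $\boldsymbol\gamma=\hat{\boldsymbol\gamma}(\boldsymbol\theta)$.*

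The next theorem, proved in Appendix D, contains the equivalence stated in [12, Thm. 2.7] and the strict convexity obtained in its proof. That the equivalence needs no convexity is also remarked in [12].

**Theorem 2.7.** *(i) For any $g$ and $\Omega$, the infimum of $F$ over $\Omega$ equals that of $K$ over $\Omega\times\mathbb R_+^L$. A pair $(\boldsymbol\theta,\boldsymbol\gamma)$ minimizes $K$ if and only if $\boldsymbol\theta$ minimizes $F$ and $\boldsymbol\gamma=\hat{\boldsymbol\gamma}(\boldsymbol\theta)$.*

*(ii) Suppose that $\Omega$ is convex and that $g$ is twice continuously differentiable, with all Hessian eigenvalues on $\Omega$ at least $\lambda_{\min}>0$. If $a>w_{\max}/\lambda_{\min}$, then $F$ and $K$ are strictly convex. Each has at most one minimizer, and exactly one if $\Omega$ is compact.*

The proof in [12] also asserts that a minimizer exists when $\Omega$ is merely bounded and convex. This can fail: for $p=L=w_1=1$, $\Omega=(0,1)$, $g(\theta)=\theta^2/2$ and $a=2$, the function $F$ is strictly increasing. The equivalence in (i) holds whether or not the infimum is attained.

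## 3. Discussion

The proofs of (2.4) in [12], [8] and [15] each solve a constrained optimization problem, in $\gamma$ or in its dual variable, and use the piecewise form of $\rho$. Identity (2.3) removes both steps. It also gives the exact loss from using a nonoptimal $\gamma$, which for $\gamma\le\lambda$ is the Fenchel–Young gap underlying [8]. Completing a square is of course a standard device, and the proof in [15] is already short, so the saving in length for the scalar theorem is modest.

The saving is larger for the multivariate theorem. Moving a quadratic from the loss to the penalty is a familiar idea, used in [12, App. D] and [10], and convexity conditions for $F$ in regression models appear in [14, 3, 6]. The simplification here is to move exactly $w_i\|\boldsymbol\theta_i\|^2/(2a)$ for each block, which turns the joint penalty into a perfect square plus an affine term. This replaces the bivariate convexity result from [11], the selection matrices and the two propositions from [9] used in [12]. Likewise, three integrations by parts and the Cauchy–Schwarz inequality replace the eight-part lemma on Mills' ratio behind [12, Thm. 2.4].

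## Appendix A: Proof of Theorem 2.1

The integrand is positive and $e^{-\gamma|\theta|}\le1$, so

$$
0<m(z)\le(a/2)^{1/2}\int_{\mathbb R}\phi(z-\theta)\,d\theta\int_{\mathbb R}e^{-a(\gamma-\lambda)^2/2}\,d\gamma=\sqrt\pi.\qquad\square
$$

## Appendix B: Proof of Theorem 2.3

Write $u=u(t)$. Since $\frac12(y_+)^2$ is an antiderivative of $y_+$, definition (1.2) gives $\rho(t)=\frac a2(\lambda^2-u^2)$. Expanding the squares,

$$
q(t,\gamma)-\rho(t)-\frac a2(\gamma-u)^2=\gamma\,(t-a\lambda+au)=\gamma\,(t-a\lambda)_+,
$$

where the last step is $y+(-y)_+=y_+$. This is (2.3). For $\gamma\ge0$ its last two terms are nonnegative. Both vanish at $\gamma=u$, since $(-y)_+\,y_+=0$, and the square vanishes nowhere else. $\square$

## Appendix C: Proof of Theorem 2.4

For $r\in\mathbb R$ and integers $k\ge0$, put

$$
I_k=I_k(r)=\int_0^\infty x^ke^{-rx-x^2/2}\,dx>0 .
$$

The substitution $y=x+r$ gives $I_0=M(r)$. The Gaussian factor permits differentiation under the integral, so $I_k'=-I_{k+1}$. Integrating the $x$-derivative of $x^ke^{-rx-x^2/2}$ for $k=0,1,2$ gives

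$$
I_1+rI_0=1,\qquad I_2+rI_1=I_0,\qquad I_3+rI_2=2I_1. \tag{C.1}
$$

By the first relation, $P(s)=\log I_1(r_0)-\log I_1(r_s)$, which is smooth and vanishes at $0$. Differentiating and using the other two relations at $r=r_s$,

$$
\sqrt a\,P'(s)=\frac{I_2}{I_1}>0,\qquad
-aP''(s)=\frac{I_1I_3-I_2^2}{I_1^2}=2-\frac{I_0I_2}{I_1^2}.
$$

The Cauchy–Schwarz inequality gives $I_2^2<I_1I_3$ and $I_1^2<I_0I_2$, strictly because $1$ and $x$ are not proportional. Hence $0<-aP''(s)<1$. The last relation in (C.1) gives $rI_2<2I_1$, so $P'(s)<2/(s-a\lambda)$ for $s>a\lambda$. This proves (2.6).

The remaining assertions follow from (2.6), the last two because $1+P''(s)>0$ when $\alpha\ge1/2$. $\square$

## Appendix D: Proof of Theorem 2.7

(i) By Corollary 2.6, $K(\boldsymbol\theta,\boldsymbol\gamma)\ge F(\boldsymbol\theta)=K(\boldsymbol\theta,\hat{\boldsymbol\gamma}(\boldsymbol\theta))$, so the infima agree. A pair minimizes $K$ exactly when both inequalities in

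$$
K(\boldsymbol\theta,\boldsymbol\gamma)\ge F(\boldsymbol\theta)\ge\inf_\Omega F
$$

are equalities. This is the stated condition.

(ii) Put $h(\boldsymbol\theta)=g(\boldsymbol\theta)-\frac1{2a}\sum_iw_i\|\boldsymbol\theta_i\|^2$. Its Hessian eigenvalues are at least $\lambda_{\min}-w_{\max}/a>0$, so $h$ is strictly convex. Expanding the squares verifies that

$$
K(\boldsymbol\theta,\boldsymbol\gamma)=h(\boldsymbol\theta)+\frac1{2a}\sum_{i=1}^Lw_i\big(\|\boldsymbol\theta_i\|+a\gamma_i\big)^2+a\lambda\sum_{i=1}^Lw_i\Big(\frac\lambda2-\gamma_i\Big).
$$

The middle term is convex, because the square of a nonnegative convex function is convex. The last term is affine. Along a segment on which $\boldsymbol\theta$ varies, the first term is strictly convex. Along a segment on which only $\boldsymbol\gamma$ varies, the middle term is strictly convex. Thus $K$ is strictly convex.

For distinct $\boldsymbol\theta,\boldsymbol\eta\in\Omega$ and $0<s<1$, Corollary 2.6 now gives

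$$
\begin{aligned}
F\big(s\boldsymbol\theta+(1-s)\boldsymbol\eta\big)
&\le K\big(s\boldsymbol\theta+(1-s)\boldsymbol\eta,\ s\hat{\boldsymbol\gamma}(\boldsymbol\theta)+(1-s)\hat{\boldsymbol\gamma}(\boldsymbol\eta)\big)\\
&<sF(\boldsymbol\theta)+(1-s)F(\boldsymbol\eta).
\end{aligned}
$$

So $F$ is strictly convex too, and each function has at most one minimizer. If $\Omega$ is compact, the continuous function $F$ attains its minimum, and by (i) so does $K$. $\square$
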